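# The Rescaled Hypervolume Gap of Greedy Biobjective Optimization Never Converges on Continuous Convex Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biobjective Pareto front can be approximated by repeatedly adding the vector with the largest hypervolume improvement. Marescaux and Auger showed that, on smooth bilipschitz fronts, doubling the number $n$ of vectors asymptotically halves the optimality gap $E_n$. We ask whether tripling $n$ divides the gap by three. We consider fronts described by a continuous strictly decreasing function on a compact interval, under an almost-everywhere regularity condition which holds for every convex or concave front. The answer is negative on each of these fronts: $nE_n$ is asymptotically a nonconstant periodic function of $\log_2 n$, and for an integer $m$, the ratio $E_{mn}/E_n$ converges only if $m$ is a power of two. If the front is $\mathcal C^2$ with negative slope in its interior, the greedy vectors have no limit distribution, unless the front lies on a line or on a hyperbola with axis-parallel asymptotes. Both phenomena disappear under an explicit vanishing tilt of the hypervolume improvement. On every regular front, the tilted algorithm attains the smallest value of $\limsup nE_n$ among all sequences of vectors, whereas the exact greedy algorithm does not.

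**Key words.** multiobjective optimization, hypervolume, greedy algorithm, log-periodic oscillation, limit distribution

**AMS subject classifications.** 90C29, 41A60, 11K31

## 1. Introduction

Anytime multiobjective algorithms improve their approximation of the Pareto front without knowing when they will be stopped. The HV-ISOOMOO algorithms of Marescaux and Auger [10] add one vector per meta-iteration, chosen to maximize the hypervolume improvement. When this subproblem is solved exactly, the vectors form a *greedy sequence*. Its quality is measured by the optimality gap $E_n$, the hypervolume of the front minus that of the first $n$ vectors.

For two objectives, $E_n=O(1/n)$ on convex fronts [10], and this order cannot be improved [11]. On bilipschitz fronts with a Hölder continuous derivative, $E_{2n}/E_n\to1/2$ [10, Theorem 4.10]. More is known when the $n$ vectors are optimized jointly. On a smooth front described by $f$, their limit density is proportional to $\sqrt{-f'}$, and their gap has leading term $L^2/(2n)$ with $L=\int\sqrt{-f'}$ [1]. One may therefore ask whether greedy sequences also have an asymptotic constant and a limit density. In particular, does $E_{3n}/E_n$ converge to $1/3$?

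On an affine front with the nadir point as reference point, greedy sequences perform dyadic bisection, and $nE_n$ oscillates. Such oscillations are familiar in homogeneous settings. The quantization error of the van der Corput sequence oscillates between $1$ and $9/8$ times the optimal one [9], and greedy energies on the circle have a doubling periodicity [8]. Oscillations of greedy quantization have also been observed numerically [4]. Likewise, Kakutani's splitting procedure [7] can fail to equidistribute when it bisects an uneven initial partition [6, Remark 3.1.2]. On a curved front, however, the splits are in general uneven at every scale, and one could expect the oscillations to average out.

In this paper, we prove that they do not. Let $\rho_n:=2nE_n/L^2$ and
$$c_*:=\frac1{2\ln^2 2}=1.0406\ldots$$
Our main results concern *regular* fronts (Definition 2.2), which include all continuous convex or concave fronts.

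- For every greedy sequence, $\rho_n$ is asymptotically log-periodic and $\liminf\rho_n<c_*<\limsup\rho_n$. The ratio $E_{3n}/E_n$ has no limit (Theorem 4.4).
- If $f$ is $\mathcal C^2$ with $f'<0$ in the interior, a limit distribution can exist only on lines and on hyperbolas with axis-parallel asymptotes. On all other such fronts, the optimal density is not even reached along a subsequence (Theorem 4.6).
- Every sequence of vectors satisfies $\limsup\rho_n\ge c_*$. An explicit sequence, whose steps achieve a fraction $1-o(1)$ of the largest hypervolume improvement, satisfies $\rho_n\to c_*$ and has the optimal limit density (Proposition 5.1 and Theorem 5.3).

The mechanism is a cancellation. Curvature moves a greedy vector at first order, but it changes the sizes of the two new gaps only at higher order. Along the way, we extend the doubling law of [10] to every continuous front with $L>0$.

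Lines and the hyperbolas $c/x$ are known as fronts on which optimal sets can be computed explicitly [5]. The constant $c_*$ is the limit of $n$ times the sum of the squared gaps of the logarithmic sequence of de Bruijn and Erdős, which is extremal for the largest and the smallest gap [2, 3].

Section 2 defines the sequences and the class of fronts. Section 3 expresses the gap and the distribution of the vectors through the local sizes of the gaps. Section 4 treats greedy sequences, and Section 5 treats arbitrary and tilted sequences.

**Notations and conventions.** The fractional part of $s$ is $\{s\}$. Convergence of measures is weak convergence. Both objectives are minimized.

## 2. Background, sequences and assumptions

### 2.1. The Pareto front and the normalized optimality gap

The Pareto front is $\mathrm{PF}_f=\{(x,f(x)):x\in[x_{\min},x_{\max}]\}$, where $f$ is continuous and strictly decreasing. We assume that every feasible vector is weakly dominated by a vector of the front, so it suffices to select vectors on the front.

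The hypervolume $\mathrm{HV}_r(S)$ is the area of the region dominated by $S$ and dominating the reference point $r$. The hypervolume improvement of $u$ is $\mathrm{HVI}_r(u,S)=\mathrm{HV}_r(S\cup\{u\})-\mathrm{HV}_r(S)$. It can only decrease when $S$ grows.

We assume $\mathrm{HV}_r(\mathrm{PF}_f)>0$ and discard the part of the front which does not weakly dominate $r$. All statements refer to the remaining part. Thus $r_1\ge x_{\max}$ and $r_2\ge f(x_{\min})$. When both are equalities, $r$ is the *nadir point*.

The derivative $f'$ exists almost everywhere and is integrable. We set
$$L:=\int_{x_{\min}}^{x_{\max}}\sqrt{-f'(x)}\,dx,\qquad \sigma(dx):=\frac{\sqrt{-f'(x)}}{L}\,dx,$$
and assume throughout that $L>0$. To a sequence $(x_n)_{n\ge1}$ in $[x_{\min},x_{\max}]$ we associate the sets $\mathcal S_n:=\{(x_j,f(x_j)):j\le n\}$ and
$$E_n:=\mathrm{HV}_r(\mathrm{PF}_f)-\mathrm{HV}_r(\mathcal S_n),\qquad \rho_n:=\frac{2nE_n}{L^2},\qquad \mu_n:=\frac1n\sum_{j\le n}\delta_{x_j}.$$

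### 2.2. Cells, greedy sequences and tilted sequences

The points $x_1,\dots,x_n$ cut $[x_{\min},x_{\max}]$ into nondegenerate closed intervals, the *cells* of $\mathcal S_n$. A cell is *inner* if it contains neither $x_{\min}$ nor $x_{\max}$.

A cell $I=[a,b]$ carries a reference point $r^I$. Its first coordinate is $b$ if $b$ has been selected, and $r_1$ otherwise. Its second coordinate is $f(a)$ if $a$ has been selected, and $r_2$ otherwise. The *width*, the *height* and the *size* of $I$ are
$$w(I):=r^I_1-a,\qquad h(I):=r^I_2-f(b),\qquad \ell(I):=\sqrt{w(I)h(I)}.$$

Cells correspond to the gap regions of [10, Section 3.1]. The gap region of $I$ has area $A(I):=\mathrm{HV}_{r^I}(\mathrm{PF}_f)\le\ell(I)^2$, and $E_n$ is the sum of these areas. The hypervolume improvement at $x\in I$ is $(r_1^I-x)(r_2^I-f(x))$. We denote its maximum over $I$ by $G(I)$.

At step $n$, the point $x_{n+1}$ *fills* a cell of $\mathcal S_n$, which is replaced by its two children. If this point is $x_{\min}$ or $x_{\max}$, there is a single child: the same interval with a new reference point. The initial cell has depth $0$, so at most $2^k$ cells have depth $k$. A cell counts among its own descendants and ancestors.

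**Definition 2.1.** Let $(\epsilon_k)_{k\ge0}$ be given. For $x$ in an inner cell $[a,b]$ of $\mathcal S_n$ of depth $k$, let
$$J_n(x):=\mathrm{HVI}_r\big((x,f(x)),\mathcal S_n\big)\,\exp\Big(\epsilon_k\frac{x-a}{b-a}\Big).\tag{2.1}$$
In the other cells, omit the exponential factor. A sequence such that $x_{n+1}$ maximizes $J_n$ for all $n\ge0$ is *greedy* if $\epsilon_k=0$ for all $k$, and *tilted* if $\epsilon_k=(k+1)^{-1/2}$ for all $k$.

Such sequences exist because $J_n$ is continuous. Ties are broken arbitrarily. The exponential factor depends only on the first objective value and on the previously selected vectors, so it requires no knowledge of $f$.

### 2.3. Assumptions on the Pareto front

**Definition 2.2.** An interior point $x$ is *regular* if there is a function $q$, differentiable at $x$ with $q(x)>0$, such that $f(a)-f(b)=\int_a^bq$ for all $a,b$ near $x$. The front is *regular* if Lebesgue-almost every point is regular.

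Every convex or concave front is regular. Indeed, $q=-f'_+$ is then positive and monotone in the interior, hence differentiable almost everywhere. Piecewise $\mathcal C^2$ fronts with $f'<0$ almost everywhere are regular too, and so are bilipschitz fronts with a Lipschitz derivative. The slopes at the extremes may be zero or infinite. Regularity implies $L>0$.

## 3. Preliminary results

In this section, the sequence is greedy or tilted, and the front need not be regular. We define the *scale*
$$\tau_n:=2\max\{\sqrt{G(I)}:I\text{ a cell of }\mathcal S_n\}.$$
It is positive and nonincreasing. If step $n$ fills a cell $I$ of depth $k$, then (2.1) gives
$$e^{-\epsilon_k}\,\tau_n^2/4\le E_n-E_{n+1}\le G(I)\le\tau_n^2/4.\tag{3.1}$$
Hence $\tau_n\to0$. A cell of length at least $2\eta$ satisfies
$$G(I)\ge\eta\min_x\big(f(x)-f(x+\eta)\big)>0.\tag{3.2}$$
Thus the mesh, that is the largest length of a cell of $\mathcal S_n$, tends to $0$. Every cell is eventually filled, and the smallest depth of a cell of $\mathcal S_n$ tends to infinity.

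### 3.1. Bounds inside a cell

The first lemma will allow us to neglect small parts of the front. Its area bound is a local form of the submodularity argument of [12].

**Lemma 3.1.** *Let $I$ be a cell of $\mathcal S_m$ and let $n\ge m$. The cells of $\mathcal S_n$ descending from $I$ have total gap area at most $2\ell(I)\tau_n$, and their number is at most $1+90\,\ell(I)/\tau_n$.*

*Proof.* Write $I=[a,b]$, $w=w(I)$ and $\ell=\ell(I)$. If $\ell\le\tau_n$, the area bound follows from $A(I)\le\ell^2$.

Otherwise, let $k=\lceil\ell/\tau_n\rceil$ and $y_i=\min(a+iw/k,b)$. The $k$ vectors with abscissas $y_0,\dots,y_{k-1}$ dominate the gap region of $I$, except for an area of at most
$$\frac wk\sum_{i<k}\big(f(y_i)-f(y_{i+1})\big)\le\frac{\ell^2}k.$$
Each of them improves $\mathcal S_n$ by at most $\tau_n^2/4$. The area left by $\mathcal S_n$ is therefore at most $\ell^2/k+k\tau_n^2/4\le2\ell\tau_n$.

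For $i\ge0$, consider the steps $j\in[m,n)$ which fill a descendant of $I$ and satisfy $2^i\tau_n\le\tau_j<2^{i+1}\tau_n$. Before the first of them, the remaining area in $I$ is at most $2^{i+2}\ell\tau_n$. By (3.1), each of them removes at least $4^i\tau_n^2/(4e)$. There are thus at most $16e\,2^{-i}\ell/\tau_n$ such steps. We sum over $i$ and use $32e<90$. ∎

### 3.2. Asymptotic shape of the cells

For an inner cell $I=[a,b]$, define the rescaled front
$$F_I(t):=\frac{f(a)-f(a+tw(I))}{h(I)},\qquad t\in[0,1].$$
The improvement at $a+tw(I)$ is $\ell(I)^2(1-t)F_I(t)$, and $A(I)=\ell(I)^2\int_0^1F_I$. Filling $I$ at the position $t$ creates children of sizes
$$\ell(I)\sqrt{tF_I(t)}\qquad\text{and}\qquad\ell(I)\sqrt{(1-t)(1-F_I(t))}.\tag{3.3}$$

We call $x$ *generic* if it is interior, is never selected, and $f'(x)$ exists and is negative. This holds $\sigma$-almost everywhere. When $I\ni x$ shrinks to a generic point $x$, differentiability gives $F_I(t)\to t$ uniformly, and
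$$\frac{\ell(I)}{w(I)\sqrt{-f'(x)}}\to1,\qquad\frac{A(I)}{\ell(I)^2}\to\frac12,\qquad\frac{G(I)}{\ell(I)^2}\to\frac14.\tag{3.4}$$

For generic $x$, let $I_k(x)$ be the cell of depth $k$ containing $x$. We denote its width, size and rescaled front by $w_k$, $\ell_k$ and $F_k$. It is filled at step $j_k$, at the position $t_k$. Let $d_n=d_n(x)$ be the depth of the cell of $\mathcal S_n$ containing $x$. The *relative size* $Z_n(x)$ is the point of $[1/2,1]$ closest to $\ell_{d_n}/\tau_n$. It is constant on each cell of $\mathcal S_n$.

**Lemma 3.2.** *Let $x$ be generic. The widths and the sizes of both children of $I_k(x)$ are $(\frac12+o(1))w_k$ and $(\frac12+o(1))\ell_k$, respectively. Moreover,*
$$\tau_{j_k}/\ell_k\to1\qquad\text{and}\qquad\ell_{d_n}=(1+o(1))\,\tau_nZ_n(x).$$

*Proof.* The functions $(1-t)F_k(t)e^{\epsilon_kt}$ converge uniformly to $t(1-t)$. Hence $t_k\to1/2$, and (3.3) gives the first claim. The limit of $\tau_{j_k}/\ell_k$ follows from (3.1) and (3.4). For $k=d_n$, we have $j_{k-1}<n\le j_k$. Since the scale is nonincreasing, $(1+o(1))\ell_k\le\tau_n\le(2+o(1))\ell_k$. ∎

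At regular points these estimates can be refined. Equation (3.6) below is the cancellation announced in the introduction. Let $p_k\in[1/2,1)$ be the zero in $[0,1]$ of $1-2t+\epsilon_kt(1-t)$. It satisfies $p_k=\frac12+\frac{\epsilon_k}8+O(\epsilon_k^2)$.

**Lemma 3.3.** *If $x$ is generic and regular, then*
$$t_k=p_k+O(w_k),\qquad F_k(t_k)=p_k+O(w_k).\tag{3.5}$$
*If the sequence is greedy, then*
$$\ell_{k+1}/\ell_k=\tfrac12+o(w_k).\tag{3.6}$$
*If $f$ is $\mathcal C^2$ with $f'<0$ in the interior, these estimates are uniform for $x$ in a compact subinterval of the interior, as $w_k\to0$.*

*Proof.* Write $I_k(x)=[a,a+w]$ and $\beta:=wq'(x)/(2q(x))$. Uniformly in $t$,
$$q(a+tw)=q(x)+q'(x)(a+tw-x)+o(w).$$
The function $F_k$ is absolutely continuous, and its derivative is this quantity divided by its mean over $t$. Hence, uniformly (almost everywhere for $F_k'$),
$$F_k'(t)=1+\beta(2t-1)+o(w),\qquad F_k(t)=t-\beta t(1-t)+o(w).$$

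The derivative of $(1-t)F_k(t)e^{\epsilon_kt}$ has the sign of
$$(1-t)F_k'-F_k+\epsilon_k(1-t)F_k=1-2t+\epsilon_kt(1-t)+O(w).$$
The polynomial on the right has slope at most $-1$ on $[0,1]$. So the derivative is positive to the left of an $O(w)$-neighborhood of $p_k$, and negative to its right. This proves (3.5).

If $\epsilon_k=0$, the derivative equals $1-2t+\beta(1-t)(3t-1)+o(w)$. The same argument gives
$$t_k=\tfrac12+\tfrac\beta8+o(w),\qquad F_k(t_k)=\tfrac12-\tfrac\beta8+o(w).$$
Both products under the square roots in (3.3) are then $\frac14+o(w)$, which proves (3.6). In the $\mathcal C^2$ case, the initial expansion of $q=-f'$ is locally uniform. ∎

### 3.3. Integral formulas for the gap and the distribution

**Lemma 3.4.** *For partitions of $[x_{\min},x_{\max}]$ into cells, possibly of different sets $\mathcal S_n$, the sum $\sum_I|\ell(I)-L\sigma(I)|$ tends to $0$ with the mesh.*

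*Proof.* Take any sequence of such partitions with vanishing mesh. Let $g$ equal $\sqrt{(f(a)-f(b))/(b-a)}$ on each cell $[a,b]$. Then $g\to\sqrt{-f'}$ almost everywhere, and $\int g^2=f(x_{\min})-f(x_{\max})$ is constant. By uniform integrability, the convergence holds in $L^1$. For inner cells, $\int_Ig=\ell(I)$. For the two other cells, $\ell(I)$ and $\sigma(I)$ tend to $0$. ∎

The relative sizes determine both the distribution of the vectors and the optimality gap.

**Proposition 3.5.** *For every continuous function $\chi$,*
$$\frac{n\tau_n}L\int\chi\,d\mu_n=\int\frac{\chi}{Z_n}\,d\sigma+o(1),\qquad\frac{2E_n}{L\tau_n}=\int Z_n\,d\sigma+o(1).\tag{3.7}$$
*In particular, all limit points of $n\tau_n/L$ lie in $[1,2]$.*

*Proof.* Fix $\eta>0$. By Egorov's theorem, there is a set $K$ of generic points, bounded away from the extremes and with $\sigma(K)\ge1-\eta$, on which (3.4) and Lemma 3.2 hold uniformly. Choose $m$ large enough for two properties:

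- the sum in Lemma 3.4 is at most $\eta$ for every partition into cells which refines that of $\mathcal S_m$;
- if a step $j\ge m$ fills a cell meeting $K$, both children have size at least $\tau_j/3$.

Let $n\ge m$. Call a cell of $\mathcal S_n$ *good* if it meets $K$, and *bad* otherwise. To each bad cell, associate its oldest ancestor which misses $K$, among the cells of $\mathcal S_m,\dots,\mathcal S_n$. These ancestors $B$ form a partition together with the good cells, so $\sum_B\ell(B)\le(1+L)\eta$.

At most $m+1$ of the cells $B$ are cells of $\mathcal S_m$. Each of the others has a parent meeting $K$, and thus $\ell(B)\ge\tau_n/3$. By Lemma 3.1, there are at most $m+1+93(1+L)\eta/\tau_n$ bad cells, and their total gap area is at most $2(1+L)\eta\tau_n$. Their $\sigma$-measure is at most $\eta$. They therefore contribute $O(\eta)+o(1)$ to each side of the formulas in (3.7).

Uniformly over the good cells,
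$$\tau_n=(1+o(1))\frac{\ell(I)}{Z_n},\qquad\frac{2A(I)}{\tau_n}=(1+o(1))\,\ell(I)Z_n.$$
We multiply the first identity by the value of $\chi$ at the right endpoint of $I$. Apart from the extremes, the right endpoints of the cells are exactly $x_1,\dots,x_n$. We then sum both identities over the good cells and replace $\ell(I)$ by $L\sigma(I)$, using Lemma 3.4. Since $\chi$ is uniformly continuous, this gives (3.7) up to $O(\eta)$, and $\eta$ is arbitrary. ∎

## 4. Asymptotic behavior of greedy sequences

The size of a cell is roughly halved at each generation. The *phases*
$$\psi_k(x):=\log_2\big(2^k\ell_k\big)$$
record the accumulated deviation from exact halving. By Lemma 3.2, $\psi_{k+1}-\psi_k\to0$ at generic points, and
$$\log_2Z_n=\psi_{d_n}-\log_2\tau_n+o(1)\pmod1.\tag{4.1}$$
These facts also hold for tilted sequences. In the rest of this section, the sequence is greedy.

### 4.1. Oscillation of the normalized optimality gap

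Equation (4.1) does not distinguish $Z_n=1/2$ from $Z_n=1$. We therefore combine the two formulas of (3.7) through a function which takes the same value at these two points:
$$\phi(z):=\min_{j\in\mathbb Z}\Big(2^jz+\frac1{2^{j+1}z}\Big),\qquad z>0.$$
It is continuous, satisfies $\phi(2z)=\phi(z)$, and equals $z+1/(2z)$ on $[1/2,1]$. Its range is $[\sqrt2,3/2]$.

For a continuous function $H:(0,\infty)\to[\sqrt2,3/2]$, let
$$TH(t):=\max_{y>0}\Big(yH(Ly/t)-\frac{y^2}2\Big).$$
The value at $y=\sqrt2$ is at least $1$, while $3y/2-y^2/2<1$ outside $[1,2]$. Hence the maximum is attained in $[1,2]$, and
$$1\le TH\le9/8,\qquad\|TH-T\tilde H\|_\infty\le2\|H-\tilde H\|_\infty.\tag{4.2}$$

**Lemma 4.1.** *Let $H_n(\tau):=\int\phi(2^{\psi_{d_n}}/\tau)\,d\sigma$. Then $\rho_n=TH_n(n)+o(1)$.*

*Proof.* The function $s\mapsto\phi(2^s)$ is uniformly continuous. By (4.1), dominated convergence and (4.2), we may replace $H_n$ by $\tilde H_n(\tau):=\int\phi(\tau_nZ_n/\tau)\,d\sigma$.

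Let $y_n:=n\tau_n/L$. The inequality $\phi(z)\le z+1/(2z)$ gives
$$y\tilde H_n(Ly/n)-\frac{y^2}2\le y_n\int Z_n\,d\sigma+\frac{y^2}2\Big(\frac1{y_n}\int\frac{d\sigma}{Z_n}-1\Big),$$
with equality at $y=y_n$. By (3.7), the right-hand side is $\rho_n+o(1)$, uniformly for bounded $y$. ∎

A first consequence is that the doubling law needs no smoothness.

**Proposition 4.2.** *On any front as in Section 2.1, a greedy sequence satisfies $1\le\liminf\rho_n\le\limsup\rho_n\le9/8$ and $E_{2n}/E_n\to1/2$.*

*Proof.* The bounds follow from Lemma 4.1 and (4.2). By Proposition 3.5, $\tau_n/\tau_{2n}$ is bounded. By Lemma 3.2, $d_{2n}(x)-d_n(x)$ is then bounded for each generic $x$, so $\psi_{d_{2n}}-\psi_{d_n}\to0$. Hence $\|H_{2n}-H_n\|_\infty\to0$. Since $TH_n(2n)=TH_n(n)$, we obtain $\rho_{2n}-\rho_n\to0$. ∎

On a regular front, the phases converge too fast to spread over the circle.

**Proposition 4.3.** *On a regular front, $\psi_k$ converges $\sigma$-almost everywhere to a finite limit $\psi$. The law $\nu$ of $\psi$ modulo $1$ under $\sigma$ is singular with respect to the Lebesgue measure of $\mathbb R/\mathbb Z$.*

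*Proof.* Let $x$ be generic and regular. By (3.6), $\psi_{k+1}-\psi_k=o(w_k)$. This is summable since $w_{k+1}/w_k\to1/2$, so $\psi(x)$ exists. It follows that $\ell_k$, and by (3.4) also $w_k$, is $O(2^{-k})$. Summing the increments again yields
$$2^k\big(\psi(x)-\psi_k(x)\big)\to0.$$

By Egorov's theorem, this convergence is uniform on a set $K$ with $\sigma(K)\ge1-\eta$. The function $\psi_k$ takes at most $2^k$ values. Thus $\psi(K)$ is covered by $2^k$ closed intervals of length $o(2^{-k})$, and its closure is Lebesgue null. The projection of this closure on $\mathbb R/\mathbb Z$ has $\nu$-measure at least $1-\eta$, and $\eta$ is arbitrary. ∎

**Theorem 4.4.** *Consider a greedy sequence on a regular front, for instance a convex or concave one. Let $H(\tau):=\int\phi(2^\psi/\tau)\,d\sigma$ and $\Phi:=TH$.*

1. *The function $\Phi$ is continuous, $\Phi(2t)=\Phi(t)$, and $\rho_n=\Phi(n)+o(1)$.*
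2. *We have*
$$\liminf\rho_n=\tfrac12(\min H)^2<c_*<\tfrac12(\max H)^2=\limsup\rho_n.\tag{4.3}$$
3. *For an integer $m\ge2$, the ratio $E_{mn}/E_n$ converges if and only if $m$ is a power of two.*

*Proof.* The function $H$ is continuous, $H(2\tau)=H(\tau)$, and $H_n\to H$ uniformly. With Lemma 4.1, this gives the first claim. Every tail of $(\log_2n)$ is dense modulo $1$, so the limit points of $\rho_n$ are the values of $\Phi$.

*Extreme values of $\Phi$.* Let $H_-=\min H$ and $H_+=\max H$. The definition of $T$ gives $H_-^2/2\le\Phi\le H_+^2/2$. The upper bound is attained by taking $y=H_+$ and $t$ such that $H(Ly/t)=H_+$.

For the lower bound, let $H(\tau_0)=H_-$. For each $z$, the quantity $\tau\phi(z/\tau)$ is a minimum of affine functions of $\tau^2$. Hence $\tau H(\tau)$ is a concave function of $\tau^2$. A supporting line at $\tau_0^2$ lies above the function $\tau^2\mapsto H_-\tau$ and touches it, so it is the tangent of that function. Therefore
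$$\tau H(\tau)\le H_-\frac{\tau_0^2+\tau^2}{2\tau_0}.$$
For $t=LH_-/\tau_0$, this reads $yH(Ly/t)\le(H_-^2+y^2)/2$. Thus $\Phi(t)=H_-^2/2$.

*Strict inequalities.* The Fourier coefficients of $s\mapsto\phi(2^s)$ are
$$\int_{-1}^0(2^s+2^{-s-1})e^{-2\pi ijs}\,ds=\frac{\ln2}{\ln^22+4\pi^2j^2}\ne0.$$
Those of $s\mapsto H(2^{-s})$ are these numbers multiplied by $\int e^{2\pi iju}\,\nu(du)$. This function thus has mean $1/\ln2$, and it is constant only if $\nu$ is the Lebesgue measure. Proposition 4.3 excludes this case. Hence $H_-<1/\ln2<H_+$, which proves (4.3).

*Ratios.* We have $E_{mn}/E_n=\Phi(mn)/(m\Phi(n))+o(1)$. This converges when $m$ is a power of two. Conversely, convergence implies by density that $\Phi(mt)=c\,\Phi(t)$ for all $t$ and some $c$. Comparing maxima gives $c=1$. If $m$ is not a power of two, $\log_2m$ is irrational. The continuous function $s\mapsto\Phi(2^s)$ then has two incommensurable periods and is constant, contradicting (4.3). ∎

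### 4.2. Limit distributions on smooth fronts

In this subsection, $f$ is $\mathcal C^2$ with $f'<0$ in the interior. We call the front *homographic* if it lies on a line or on a hyperbola with axis-parallel asymptotes. Equivalently, $(-f')^{-1/2}$ is affine.

We use the coordinate $s=\int_{x_{\min}}^x\sqrt{-f'}\in[0,L]$ and set $\theta(s):=-\frac12\ln(-f'(x))$. Then $dx/ds=e^\theta$ and $df/ds=-e^{-\theta}$. Moreover, $\theta'(s)$ is the $x$-derivative of $(-f')^{-1/2}$, so the front is homographic exactly when $\theta$ is affine.

In an inner cell with $s$-coordinates $[s_0,s_1]$, the improvement at $s$ is $\big(\int_s^{s_1}e^\theta\big)\big(\int_{s_0}^se^{-\theta}\big)$. Its derivative is
$$\int_0^{s_1-s}e^{\theta(s+t)-\theta(s)}\,dt-\int_0^{s-s_0}e^{\theta(s)-\theta(s-t)}\,dt.\tag{4.4}$$

**Proposition 4.5.** *If $f$ is $\mathcal C^2$ with $f'<0$ in the interior and $\nu$ has finite support, then the front is homographic.*

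*Proof.* Fix a compact subinterval $C$ of the interior. Let $I$ be a cell of $\mathcal S_n$ meeting $C$, with $n$ large. By the uniform form of Lemma 3.3, we have $w_{k+1}\le\frac23w_k$ and $|\psi_{k+1}-\psi_k|\le w_k$ along the descendants of $I$. Hence $|\psi-\psi_k|\le3w_k$ there.

Almost every value of $\psi$ lies in a finite union of translates of $\mathbb Z$. For $n$ large, $6w(I)$ is smaller than the spacing of this set. So $\psi$ equals a constant $\psi_I$ almost everywhere on $I$.

The descendants of $I$ of depth $i$ then have size $(1+o(1))2^{\psi_I-i}$, uniformly as $i\to\infty$. A descendant $B$ of depth $j$ has $2^{i-j}$ descendants of depth $i$, and their sizes form a Riemann sum for $\int_B\sqrt{-f'}$. Therefore $L\sigma(B)=2^{\psi_I-j}$. Every descendant of $I$ is thus filled exactly at its midpoint in the coordinate $s$, and (4.4) vanishes at each of these midpoints.

For $n$ large, Lemma A.1 applies and shows that $\theta$ is affine on $I$. Finitely many such cells cover $C$, and $\theta'$ is continuous. Hence $\theta'$ is constant on $C$, and therefore on the whole interior. ∎

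**Theorem 4.6.** *Let $f$ be $\mathcal C^2$ with $f'<0$ in the interior.*

1. *If the front is not homographic, then for every greedy sequence, $(\mu_n)$ does not converge and has no subsequence converging to $\sigma$. Moreover, $\liminf\rho_n>1$ and $\limsup\rho_n<9/8$.*
2. *If the front is homographic and $r$ is the nadir point, then every greedy sequence satisfies $\liminf\rho_n=1$ and $\limsup\rho_n=9/8$, and some greedy sequence satisfies $\mu_n\to\sigma$.*

*Proof.* In the first case, $\nu$ has infinite support by Proposition 4.5. The function $s\mapsto\phi(2^s)$ attains each of its extreme values at a single point modulo $1$. Hence $\sqrt2<\min H$ and $\max H<3/2$, and (4.3) gives the bounds on $\rho_n$.

Suppose that $\mu_n\to\mu$ and $\log_2\tau_n\to u$ modulo $1$ along a subsequence. By (4.1), $1/Z_n\to2^{\{u-\psi\}}$ almost everywhere on the set where $\psi\not\equiv u$ modulo $1$. Taking a weak-$*$ limit point of $1/Z_n$ in $L^\infty(\sigma)$, we deduce from (3.7) that $\mu$ has a density with respect to $\sigma$, and that
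$$\frac{d\mu}{d\sigma}=c_u\,2^{\{u-\psi\}}\quad\text{almost everywhere on the set where }\psi\not\equiv u,\tag{4.5}$$
for some constant $c_u>0$. If a subsequence of $(\mu_n)$ converged to $\sigma$, we could extract a further subsequence along which such a $u$ exists. Then $\psi$ would take at most two values modulo $1$, a contradiction.

Suppose now that the whole sequence $(\mu_n)$ converges. By Lemma 3.2, $\log_2\tau_{j_k}\to\psi(x)$ modulo $1$ for almost every $x$. So every $u$ in the support of $\nu$ is a limit point of $\log_2\tau_n$ modulo $1$, and (4.5) holds for all these $u$ with the same $\mu$.

Choose $u$ and $u'$ in the support such that both open arcs between them have positive $\nu$-measure. By (4.5), $\{u-\psi\}-\{u'-\psi\}$ takes the same constant value on both arcs. Its values on the two arcs in fact differ by $1$, again a contradiction.

In the second case, $\theta'$ is a constant $\kappa$, and (4.4) is valid in every cell. It equals $\int_{s-s_0}^{s_1-s}e^{\kappa t}\,dt$, so the midpoint is the unique maximizer in a cell. For a cell of length $2d$ in the coordinate $s$, the largest improvement is $(\int_0^de^{\kappa t}\,dt)^2$, which increases with $d$.

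The greedy sequences are therefore the enumerations of the dyadic points of $(0,L)$ level by level, in any order within each level. The van der Corput order [15] is uniformly distributed, which means that $\mu_n\to\sigma$. For any order, $\psi=\log_2L$, so $H$ has range $[\sqrt2,3/2]$ and (4.3) concludes the proof. ∎

The first case includes the usual test fronts $1-\sqrt x$, $1-x^2$, $\sqrt{1-x^2}$ and $(1-\sqrt x)^2$ on $[0,1]$.

## 5. Asymptotic optimality of tilted sequences

### 5.1. A lower bound for all sequences

We first show that no way of adding one vector at a time can stay asymptotically below $c_*$. The proof compares the decrease of the gap with the increase of the entropy of the partition.

**Proposition 5.1.** *On any front as in Section 2.1, every sequence $(x_n)$ satisfies $\limsup\rho_n\ge c_*$.*

*Proof.* Suppose that $\limsup\rho_n<c<\infty$. Since $G(I)\le E_n\to0$, the mesh tends to $0$ by (3.2). The limits (3.4) do not depend on how the points are selected. They hold uniformly on a set $K$ of generic points, bounded away from the extremes, with $\sigma(K)\ge1-\eta$. Uniformly over the cells of $\mathcal S_n$ meeting $K$,
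$$L^2\sigma(I\cap K)^2\le(1+o(1))\,\ell(I)^2=(2+o(1))A(I).$$
Give each cell the mass $m(I):=\sigma(I\cap K)/\sigma(K)$, and let $Q_n:=\sum_Im(I)^2$. For $n$ large, $Q_n\le c'/n$ with $c':=c/(1-\eta)^2$. By Jensen's inequality, the entropy $U_n:=-\sum_Im(I)\log_2m(I)$ satisfies
$$U_n\ge-\log_2Q_n\ge\log_2n-O(1).$$

We use the following bound on the binary entropy [14]:
$$-p\log_2p-(1-p)\log_2(1-p)\le\big(4p(1-p)\big)^{1/\ln4}\le2\sqrt{p(1-p)}.$$
If step $j$ splits a mass $m$ into $pm$ and $(1-p)m$, then $Q_j-Q_{j+1}=2m^2p(1-p)$. Thus every step satisfies $U_{j+1}-U_j\le\sqrt{2(Q_j-Q_{j+1})}$. The Cauchy–Schwarz inequality and summation by parts give
$$(U_n-U_1)^2\le\Big(\sum_{j=1}^{n-1}\frac2j\Big)\Big(\sum_{j=1}^{n-1}j(Q_j-Q_{j+1})\Big)\le\Big(\sum_{j=1}^{n-1}\frac2j\Big)\Big(\sum_{j=1}^{n-1}Q_j\Big)\le(2c'+o(1))\ln^2n.$$
Hence $2c'\ge1/\ln^22$. We let $\eta\to0$, and then let $c$ decrease to $\limsup\rho_n$. ∎

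### 5.2. Convergence for tilted sequences

The tilts vanish, so cells are still asymptotically bisected. Their squares are not summable, however, and this spreads the phases uniformly. The passage from a product measure to an absolutely continuous one in the next proof is Rényi's mixing argument [13].

**Lemma 5.2.** *For a tilted sequence on a regular front, $\psi_k/\sqrt k\to0$ in $\sigma$-probability. Moreover, $\int\chi e^{2\pi im\psi_k}\,d\sigma\to0$ for every bounded measurable $\chi$ and every integer $m\ne0$.*

*Proof.* We code a generic $x$ by the infinite word whose letter $k$ tells whether $I_{k+1}(x)$ is the left or the right child of $I_k(x)$. An only child counts as left. Let $P$ be the product measure on words which gives the letter "left" probability $p_k$ at position $k$. Let $\pi_k$ be the $P$-probability of the first $k$ letters of a word.

By (3.3) and (3.5), for $\sigma$-almost every $x$,
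$$\frac{\ell_{k+1}}{\ell_k}=(1+O(w_k))\frac{\pi_{k+1}}{\pi_k}.\tag{5.1}$$
Since $\sum w_k<\infty$, the ratio $\ell_k/\pi_k$ has a finite positive limit $2^{\gamma(x)}$. Hence
$$\psi_k=Y_k+\gamma+o(1),\qquad Y_k:=\log_2(2^k\pi_k).$$

At regular points, $L\sigma(I_k(x))/\ell_k\to1$. So $\sup_k\sigma(I_k(x))/\pi_k$ is finite almost everywhere. On the set where this supremum is at most $M$, the image of $\sigma$ under the coding is bounded by $MP$ on cylinders, and thus on all Borel sets. The image of $\sigma$ is therefore absolutely continuous with respect to $P$.

Under $P$, we have $Y_k=\sum_{j<k}\xi_j$ with independent terms. The variable $\xi_j$ equals $\log_2(2p_j)$ with probability $p_j$, and $\log_2(2-2p_j)$ otherwise. Its mean and variance are $O(1/j)$. By Chebyshev's inequality, $Y_k/\sqrt k\to0$ in $P$-probability. Absolute continuity gives the first claim.

For $m\ne0$, there is $a_m>0$ such that, for $j$ large,
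$$\big|\mathbb E_P\,e^{2\pi im\xi_j}\big|^2=1-4p_j(1-p_j)\sin^2\Big(\pi m\log_2\frac{p_j}{1-p_j}\Big)\le1-\frac{a_m}j.$$
By independence, $\mathbb E_P[We^{2\pi imY_k}]\to0$ whenever $W$ depends on finitely many letters. By density, this holds for every $W\in L^1(P)$. To conclude, we take for $W$ the density of the image of the complex measure $\chi e^{2\pi im\gamma}\sigma$. ∎

It remains to pass from a fixed depth to the depth $d_n(x)$, which varies with $x$.

**Theorem 5.3.** *On a regular front, every tilted sequence satisfies*
$$\rho_n\to c_*,\qquad\mu_n\to\sigma,\qquad\frac{E_n-E_{n+1}}{\max_{u\in\mathrm{PF}_f}\mathrm{HVI}_r(u,\mathcal S_n)}\to1.$$
*Consequently, on such a front, the minimum of $\limsup nE_n$ over all sequences is $L^2/(4\ln^22)$. It is attained by every tilted sequence and by no greedy sequence.*

*Proof.* The third limit follows from (3.1), since the smallest depth tends to infinity.

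Let $k_n:=\lfloor-\log_2\tau_n\rfloor$. For almost every $x$, Lemma 3.2 and (5.1) show that, for $k$ large,
$$\log_2\ell_k-\log_2\ell_{k+1}\ge\tfrac12,\qquad|\psi_{k+1}-\psi_k|\le k^{-1/2}.$$
The second bound uses $|\xi_k|\sim\epsilon_k/(4\ln2)$ and the geometric decay of $w_k$.

We also have $|\log_2\ell_{d_n}+k_n|\le2+o(1)$ and $\log_2\ell_{k_n}=\psi_{k_n}-k_n$. For $n$ large, depending on $x$, it follows that
$$|d_n-k_n|\le2|\psi_{k_n}|+5,\qquad|\psi_{d_n}-\psi_{k_n}|\le\frac{|d_n-k_n|}{\sqrt{\min(d_n,k_n)}}.$$
By the first claim of Lemma 5.2, $\psi_{d_n}-\psi_{k_n}\to0$ in $\sigma$-probability. The second claim and (4.1) then give
$$\int\chi\,e^{2\pi im\log_2Z_n}\,d\sigma\to0\qquad(m\ne0).$$

Let $\chi\ge0$ be continuous. By Weyl's criterion, the image of $\chi\sigma$ under $\log_2Z_n$ converges modulo $1$ to $\int\chi\,d\sigma$ times the uniform law. This limit has no atom, so the convergence also holds on $[-1,0]$. Therefore
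$$\int Z_n\,d\sigma\to\frac1{2\ln2},\qquad\int\frac\chi{Z_n}\,d\sigma\to\frac1{\ln2}\int\chi\,d\sigma.$$
Proposition 3.5 yields $n\tau_n/L\to1/\ln2$, then $\mu_n\to\sigma$ and $\rho_n\to c_*$. The last assertions follow from Proposition 5.1 and (4.3). ∎

## 6. Conclusion

On regular biobjective fronts, and in particular on all continuous convex or concave ones, the doubling law of greedy hypervolume maximization does not come from an equivalent $E_n\sim C/n$. It comes from a log-periodic oscillation, which survives because curvature has no first-order effect on the sizes of new cells. On $\mathcal C^2$ fronts with negative slope, it also rules out a limit distribution, except on lines and on hyperbolas with axis-parallel asymptotes.

A vanishing tilt removes the oscillation on regular fronts and attains the optimal anytime constant $c_*$. This optimality concerns the worst stopping times: by (4.3), a greedy sequence is better than a tilted one for infinitely many $n$, and worse for infinitely many others. All results count meta-iterations and assume that each subproblem is solved exactly.

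A bilipschitz front whose derivative is only Hölder continuous need not be regular. Propositions 4.2 and 5.1 apply to such fronts, but we do not know whether $nE_n$ can converge for a greedy sequence on one of them.

## Appendix A. Exact bisection forces an affine logarithmic slope

The dyadic subintervals of an interval are those obtained from it by repeated bisection, including the interval itself.

**Lemma A.1.** *Let $\theta$ be $\mathcal C^1$ on a compact interval $I$, with $|\theta'|\le\Lambda$ and $\Lambda|I|<1/8$. Suppose that every dyadic subinterval $[c-d,c+d]$ of $I$ satisfies*
$$\int_0^d\big(e^{\theta(c+t)-\theta(c)}-e^{\theta(c)-\theta(c-t)}\big)\,dt=0.\tag{A.1}$$
*Then $\theta$ is affine on $I$.*

*Proof.* For a dyadic subinterval $B=[c-d,c+d]$, let $g_B$ be $\theta$ minus its affine interpolant at the endpoints of $B$. Let $R_B:=\max_B|g_B|$ and $v_B:=g_B(c)$, and let $D_B$ be the mean of $g_B$ on $B$. Since $\theta$ is $\mathcal C^1$, we have $R_B=o(|B|)$ uniformly as $|B|\to0$. In particular, $M:=\sup_BR_B/|B|$ is finite. We show that $M=0$.

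Let $\Delta(t):=\theta(c+t)+\theta(c-t)-2\theta(c)$. Replacing $\theta$ by $g_B$ does not change $\Delta$. Hence $|\Delta|\le4R_B$ and $\int_0^d\Delta=2d(D_B-v_B)$.

By the mean value theorem, the integrand of (A.1) is $e^{\zeta(t)}\Delta(t)$ with $|\zeta(t)|\le\Lambda d$. Since $|1-e^{\zeta}|\le2\Lambda d$,
$$|D_B-v_B|=\frac1{2d}\Big|\int_0^d(1-e^\zeta)\Delta\Big|\le4\Lambda dR_B\le2\Lambda M|B|^2.\tag{A.2}$$

Let $B'$ and $B''$ be the halves of $B$, and extend $g_{B'}$ and $g_{B''}$ by zero. Then $g_B$ is the sum of $g_{B'}$, $g_{B''}$ and the tent function of height $v_B$ on $B$. Therefore
$$D_B-D_{B'}-D_{B''}=v_B-D_B,\qquad R_B\le|v_B|+\max(R_{B'},R_{B''}).\tag{A.3}$$

We iterate the identity in (A.3). The sum of the means over the $2^i$ dyadic subintervals of $B$ of generation $i$ tends to $0$, because each term is uniformly $o(2^{-i})$. Using (A.2), we obtain
$$|D_B|\le\sum_{i\ge0}2^i\cdot2\Lambda M\,4^{-i}|B|^2=4\Lambda M|B|^2.$$
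Thus $|v_B|\le6\Lambda M|B|^2$. Iterating the inequality in (A.3) gives $R_B\le8\Lambda M|B|^2$. Hence $M\le8\Lambda|I|M$, which forces $M=0$. ∎

## References

[1] A. Auger, J. Bader, D. Brockhoff, and E. Zitzler, *Hypervolume-based multiobjective optimization: Theoretical foundations and practical implications*, Theoretical Computer Science, 425 (2012), pp. 75–103.

[2] J.-T. Brethouwer, A. Buijsrogge, R. Fokkink, and V. Jandhyala, *Finite stick-breaking sequences*, arXiv:2610.05067, 2026.

[3] N. G. de Bruijn and P. Erdős, *Sequences of points on a circle*, Proc. Kon. Ned. Akad. Wetensch., 52 (1949), pp. 14–17.

[4] R. El Nmeir, H. Luschgy, and G. Pagès, *New approach to greedy vector quantization*, arXiv:2003.14145, 2020.

[5] T. Friedrich, F. Neumann, and C. Thyssen, *Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point*, Evolutionary Computation, 23 (2015), pp. 131–159.

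[6] M. Infusino, *Uniform distribution of sequences of points and partitions*, arXiv:1406.6260, 2014.

[7] S. Kakutani, *A problem of equidistribution on the unit interval [0,1]*, in Measure Theory (Oberwolfach, 1975), Lecture Notes in Mathematics 541, Springer, 1976, pp. 369–375.

[8] A. López-García and E. Miña-Díaz, *Higher-order asymptotics for the energy of greedy sequences on the unit circle*, arXiv:2604.12226, 2026.

[9] H. Luschgy and G. Pagès, *Greedy vector quantization*, Journal of Approximation Theory, 198 (2015), pp. 111–131; extended version arXiv:1409.0732.

[10] E. Marescaux and A. Auger, *Multiobjective hypervolume based ISOOMOO algorithms converge with at least sublinear speed to the entire Pareto front*, preprint hal-03198414.

[11] E. Marescaux and N. Hansen, *Hypervolume in biobjective optimization cannot converge faster than* $\Omega(1/p)$, in Proceedings of GECCO '21, ACM, 2021, pp. 430–438.

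[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, *An analysis of approximations for maximizing submodular set functions—I*, Mathematical Programming, 14 (1978), pp. 265–294.

[13] A. Rényi, *On mixing sequences of sets*, Acta Math. Acad. Sci. Hungar., 9 (1958), pp. 215–228.

[14] F. Topsøe, *Bounds for entropy and divergence for distributions over a two-element set*, Journal of Inequalities in Pure and Applied Mathematics, 2 (2001), Article 25.

[15] J. G. van der Corput, *Verteilungsfunktionen I*, Proc. Akad. Wet. Amsterdam, 38 (1935), pp. 813–821.
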